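# A geometric characterization of asymptotic optimality in nonsmooth stochastic approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davis, Drusvyatskiy, and Jiang proved that the averaged stochastic forward-backward method is asymptotically as accurate as sample average approximation, provided a Verdier-type condition holds along the active manifold. Sample average approximation needs no such condition. We determine what the online method needs. For strongly monotone problems with a convex nonsmooth term and nondegenerate noise, the method is efficient for some step-size schedule if and only if a parabolic form of Whitney's condition $(b)$ holds. Partial smoothness is therefore enough, but an active manifold is not. One linear inequality that leaves the local solution map unchanged can destroy efficiency for every schedule.

## 1 Introduction

The theorem of Polyak and Juditsky [15] says that, on smooth strongly convex problems, nothing is lost asymptotically by processing data one sample at a time and averaging the iterates. Constraints complicate this picture. Duchi and Ruan [5] found that dual averaging can be suboptimal over curved sets. Davis, Drusvyatskiy, and Jiang [3] proved that the projected stochastic gradient method is optimal under conditions borrowed from stratification theory. We ask which geometry the method actually requires, and give a necessary and sufficient answer in the convex case.

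Consider the inclusion
$$0\in A(x)+\partial f(x),\qquad A(x)=\mathbb E_{z\sim\mathcal P}A(x,z),\tag{1.1}$$
where $A$ is smooth and strongly monotone and $f$ is convex. Taking $f$ to be the indicator function of a set $\mathcal X$ gives constrained optimization and variational inequalities. Let $\sigma(v)$ solve (1.1) with $v$ on the left side, and put $x^\star=\sigma(0)$. We assume that the solutions $\sigma(v)$, for small $v$, lie on an active manifold $\mathcal M$. Then $\sigma$ is smooth near zero. We call an estimator $\hat x_n$ based on samples $z_1,\dots,z_n$ *efficient* if
$$\sqrt n(\hat x_n-x^\star)=-\nabla\sigma(0)\cdot\frac1{\sqrt n}\sum_{k=1}^n\xi_k+o_P(1),\qquad \xi_k:=A(x^\star,z_k)-A(x^\star).\tag{1.2}$$
Under standard integrability conditions, sample average approximation (SAA) is efficient [10, 3]. The resulting covariance matches the local minimax lower bound of [5, 3]. Conversely, Hájek showed that a locally minimax estimator of a scalar functional must have such an expansion [16, Lemmas 8.13 and 8.14].

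The online competitor to SAA is the averaged stochastic forward-backward (SFB) method
$$x_{k+1}=\operatorname{prox}_{\alpha_kf}\big(x_k-\alpha_kA(x_k,z_k)\big),\qquad \bar x_n=\frac1n\sum_{k=1}^nx_k.\tag{1.3}$$
Its analysis in [3], and the subsequent work on inference in [8], rest on *strong $(a)$-regularity*, a version of Verdier's condition developed in [2, 1]. For a set, it requires unit normals at $x$ to lie within $O(\operatorname{dist}(x,\mathcal M))$ of the normal space to $\mathcal M$ at $P_{\mathcal M}(x)$. Neither SAA nor the lower bound involves this condition, so one might suspect that it can simply be dropped. It cannot, but it can be replaced by a weaker one. For a convex set $\mathcal X$ and nondegenerate noise, our main result reads as follows.

> Averaged SFB is efficient for some step-size schedule if and only if the unit normals $v\in N_{\mathcal X}(x)$ satisfy
> $$\langle v,x-P_{\mathcal M}(x)\rangle=o\big(\operatorname{dist}(x,\mathcal M)+\|x-x^\star\|^2\big)\quad\text{as }x\to x^\star .$$

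Without the term $\|x-x^\star\|^2$, this is a form of the two-sided Whitney condition $(b_=)$ of [2]. It holds for every convex set that is partly smooth in the sense of Lewis [13]. For semi-algebraic problems, the condition makes $\alpha_k\propto k^{-\gamma}$ efficient for all $\gamma<1$ close to one. We also find the sharp range of $\gamma$ under a Hölder form of strong $(a)$-regularity.

The condition can fail in simple problems. In Example 4.3, we cut the intersection of two balls, pictured in [3, Figure 1], by a half-space containing the active manifold. The local solution map and the asymptotics of SAA do not change, yet SFB is no longer efficient for any schedule. The reason is that SAA averages before it meets the constraint, and so sees only normals near $-A(x^\star)$. SFB projects after every sample and explores the whole normal cone. In another example (Theorem 4.2), $\sigma$ is locally linear and $\sqrt n\|\bar x_n-x^\star\|$ diverges for every schedule.

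To our knowledge, no necessary geometric condition for efficiency was previously known. Hang and Sarabi [6] study SAA under partial smoothness. Zhang, Huo, Chen, and Xie [17] exhibit a bias of order $\sqrt\alpha$ for constant-step stochastic approximation with a nondifferentiable mean operator; in our examples, both $A$ and $\sigma$ are smooth. Jiang and Pananjady [7] show that averaging can be suboptimal in finite samples, whereas the loss found here persists in the limit. Our setting is narrower than that of [3], which allows nonconvex problems and assumes only local monotonicity.

The proof of sufficiency adapts the shadow iteration of [2, 3]. The main work is necessity. We use the weak convergence approach to stochastic approximation [11] on two time scales. The tangent coordinate of the iterates is slow and behaves like a diffusion, while the normal coordinate behaves like a fast reflected random walk. The fast motion exerts a force on the slow one. We show that efficiency makes this force vanish on average, and that it can vanish only if the geometric condition holds.

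**Outline.** Section 2 introduces the regularity conditions, and Section 3 the probabilistic assumptions. Section 4 states the main results. Section 5 describes the ingredients of the necessity argument. The appendices contain the proofs.

## 2 Notation and basic constructions

Throughout, $f\colon\mathbf R^d\to\mathbf R\cup\{\infty\}$ is closed, convex, and Lipschitz continuous on its domain. We write $P_Q$ for the projection onto a set $Q$. The constant $C$ may change from line to line.

### 2.1 Active manifolds and regularity conditions

Fix $\bar v\in\partial f(x^\star)$. Following [4, 3], a set $\mathcal M\ni x^\star$ is a *$C^3$ active manifold for $f$ at $x^\star$ for $\bar v$* if two properties hold. First, $\mathcal M$ and $f|_{\mathcal M}$ are $C^3$-smooth near $x^\star$. Second, every pair $(x,v)\in\operatorname{gph}\partial f$ near $(x^\star,\bar v)$ has $x\in\mathcal M$. We write $\nabla_{\mathcal M}f$ for the covariant gradient.

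**Definition 2.1 (Parabolic $(b)$-regularity).** The function $f$ is *parabolically $(b)$-regular along $\mathcal M$ at $x^\star$* if the nonnegative gap
$$\Delta(x,v):=f(P_{\mathcal M}(x))-f(x)-\langle v,P_{\mathcal M}(x)-x\rangle$$
is $o(\operatorname{dist}(x,\mathcal M)+\|x-x^\star\|^2)$ whenever $x\to x^\star$ and $v\in\partial f(x)$ stays bounded.

**Example 2.2 (Partial smoothness).** Suppose that $\partial f$ is continuous at $x^\star$ relative to $\mathcal M$, as it is for partly smooth functions [13]. Let $v_i\in\partial f(x_i)$ with $(x_i,v_i)\to(x^\star,v)$. Choose $v_i'\in\partial f(P_{\mathcal M}(x_i))$ tending to $v$. Convexity gives $\Delta(x_i,v_i)\le\|v_i-v_i'\|\operatorname{dist}(x_i,\mathcal M)$. Hence $f$ is parabolically $(b)$-regular.

**Definition 2.3 (Hölder $(a)$-regularity).** For $\theta\in[1/2,1]$, the function $f$ is *$(a_\theta)$-regular* if, for all $x$ near $x^\star$ and $v\in\partial f(x)$, the point $p=P_{\mathcal M}(x)$ satisfies
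$$\|P_{T_{\mathcal M}(p)}v-\nabla_{\mathcal M}f(p)\|\le C(1+\|v\|)\big(\operatorname{dist}(x,\mathcal M)+\|x-x^\star\|^2\big)^\theta .$$

Strong $(a)$-regularity implies $(a_1)$. We will see that $(a_{1/2})$ always holds.

### 2.2 Coordinates and the defect function

Both definitions are unchanged when an affine function is added to $f$. We may therefore normalize $x^\star=0$, $\bar v=0$, and $f(0)=0$. Set
$$\mathcal T=T_{\mathcal M}(0),\qquad\mathcal N=\mathcal T^\perp,\qquad D=\partial f(0).$$
For small $\delta>0$, parametrize $\mathcal M$ near zero as $s+\varphi(s)$, with $s\in\mathcal T$, $\|s\|\le2\delta$, and $\varphi(s)\in\mathcal N$. Put $m(s)=f(s+\varphi(s))$. Both $\varphi$ and $m$ vanish at zero together with their first derivatives. We extend them to compactly supported $C^3$ maps on $\mathcal T$. For a point $x$ and a vector $v$, write
$$s=P_{\mathcal T}x,\quad b=P_{\mathcal N}x,\quad q=b-\varphi(s),\quad \nu=P_{\mathcal N}v,\quad\omega(x)=\|b\|+\|x\|^2 .$$
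Note that $\|q\|\le C\omega(x)$. The *tangential force* of $v\in\partial f(x)$ is
$$e(x,v):=J(s)v-\nabla m(s),\qquad J(s):=P_{\mathcal T}+\nabla\varphi(s)^\top P_{\mathcal N}.$$
Finally, for $\|s\|\le2\delta$ and $\lambda\in\mathcal N$, set $g(s,q)=f(s+\varphi(s)+q)-m(s)$ and define the *defect*
$$\Psi(s,\lambda):=\sup_{q\in\mathcal N}\{\langle\lambda,q\rangle-g(s,q)\}=m(s)-\langle\lambda,\varphi(s)\rangle-\inf_{b\in\mathcal N}\{f(s+b)-\langle\lambda,b\rangle\}.\tag{2.1}$$
The infimum is the $\mathcal U$-Lagrangian of [12]. Thus $\Psi$ is nonnegative and convex in $\lambda$. It measures how much the tilted function $f-\langle\lambda,\cdot\rangle$ can be decreased by leaving $\mathcal M$.

**Lemma 2.4 (Properties of the defect).** *If $\delta$ is small, there is $c>0$ such that the following hold for $\|s\|,\|s'\|\le2\delta$.*

1. *We have $g(s,q)\ge c\|q\|$, and hence $\Psi(s,\lambda)=0$ for $\|\lambda\|\le c$. Moreover, $\{\lambda\in\mathcal N:\|\lambda\|\le c\}\subset D\subset\mathcal N$.*
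2. *For $\lambda\in D$ and $\|s\|,\|s'\|\le r\le\delta$,*
$$\Psi(s,\lambda)\le C(1+\|\lambda\|)\|s\|^2,\qquad|\Psi(s,\lambda)-\Psi(s',\lambda)|\le C(1+\|\lambda\|)\,r\|s-s'\|.$$
3. *For $v\in\partial f(x)$ and $\lambda\in\mathcal N$,*
$$\Psi(s,\nu)=\langle\nu,q\rangle-g(s,q)\le\Psi(s,\lambda)+\langle q,\nu-\lambda\rangle,\tag{2.2}$$
$$\Psi(s',\nu)\le\Psi(s,\nu)-\langle e(x,v),s'-s\rangle+C(1+\|v\|)\|s'-s\|^2.\tag{2.3}$$

**Lemma 2.5 (Regularity in coordinates).** *Every pair $(x,v)\in\operatorname{gph}\partial f$ satisfies*
$$\|e(x,v)\|\le C(1+\|v\|)\,\omega(x)^{1/2},\tag{2.4}$$
$$\|e(x,v)\|\le C(1+\|v\|)\|s\|+C\big((1+\|v\|)\operatorname{dist}(v,D)\,\omega(x)\big)^{1/2}.\tag{2.5}$$
*Condition $(a_\theta)$ is equivalent to (2.4) with exponent $\theta$ in place of $1/2$. Parabolic $(b)$-regularity is equivalent to $\Psi(s,\nu)=o(\omega(x))$ as $x\to0$ with $v$ bounded. It implies $e(x,v)=o(\omega(x)^{1/2})$ in the same sense.*

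Both lemmas are proved in Appendix A.

## 3 Stochastic approximation: assumptions

We run (1.3) from a fixed point $x_1\in\operatorname{dom}f$ with i.i.d. samples $z_k\sim\mathcal P$.

**Assumption A (Problem data).**

- (A1) The map $A(\cdot,z)$ is $L(z)$-Lipschitz, and $\mathbb E[L(z)^4+\|A(x^\star,z)\|^4]<\infty$.
- (A2) The mean $A(\cdot)$ is $\mu$-strongly monotone on $\mathbf R^d$ and $C^2$-smooth near $x^\star$.
- (A3) The function $f$ has a $C^3$ active manifold $\mathcal M$ at $x^\star$ for $-A(x^\star)$.

A schedule $(\alpha_k)$ is *admissible* if $\alpha_k$ is nonincreasing and tends to zero, while $k\alpha_k$ is nondecreasing and tends to infinity. Examples are $\alpha_1k^{-\gamma}$ with $\gamma\in(0,1)$, and $\log(k+1)/k$. All schedules in this paper are admissible.

The method can detect only the part of the geometry that the noise explores. The necessity statement therefore needs one more assumption, which holds whenever $\xi_1$ has full support.

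**Assumption B (Nondegenerate noise).** The covariance of $P_{\mathcal T}\xi_1$ is nonsingular on $\mathcal T$, and the support of $P_{\mathcal N}\xi_1$ is $\mathcal N$.

Subtracting $A(x^\star)$ from $A(\cdot,z)$ and adding $\langle A(x^\star),\cdot\rangle$ to $f$ leaves (1.3) unchanged. In Section 5 and the appendices we therefore use the normalization of Section 2.2, with $A(0)=0$. By [3, Theorem 2.7],
$$\nabla\sigma(0)=B^{-1}P_{\mathcal T},\qquad B:=P_{\mathcal T}\nabla A(0)|_{\mathcal T}+\nabla^2m(0).\tag{3.1}$$
We write $s_k,b_k,q_k$ for the coordinates of $x_k$, and set
$$v_{k+1}:=\frac{x_k-x_{k+1}}{\alpha_k}-A(x_k,z_k)\in\partial f(x_{k+1}),\qquad \nu_k:=P_{\mathcal N}v_k,\qquad e_k:=e(x_k,v_k).$$

## 4 Asymptotic efficiency

We can now state the characterization.

**Theorem 4.1 (Characterization of efficiency).** *Under Assumptions A and B, the following are equivalent.*

1. *The function $f$ is parabolically $(b)$-regular along $\mathcal M$ at $x^\star$.*
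2. *The average $\bar x_n$ is efficient for some admissible schedule.*

*If $f$ is semi-algebraic, they are also equivalent to the following.*

3. *There is $\gamma_0<1$ such that $\bar x_n$ is efficient for $\alpha_k=\alpha_1k^{-\gamma}$, for all $\alpha_1>0$ and $\gamma\in(\gamma_0,1)$.*

*The implications $1\Rightarrow2$ and $1\Rightarrow3$ do not use Assumption B.*

In particular, the theorem applies to every convex function satisfying our standing assumptions that is partly smooth along $\mathcal M$. The classical range $\gamma\in(1/2,1)$ need not survive. The next result shows how it shrinks.

**Theorem 4.2 (Step-size threshold).**

1. *Suppose that Assumption A holds and $f$ is $(a_\theta)$-regular with $\theta>1/2$. Then $\bar x_n$ is efficient for $\alpha_k=\alpha_1k^{-\gamma}$ whenever $\frac1{2\theta}<\gamma<1$.*
2. *Fix $\theta\in[1/2,1)$. On $\mathbf R^2$, let $A(x,z)=x+z$ with $z\sim\mathsf N(0,I)$, and let*
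$$f(s,b)=3s^2+\max\{|b|,\ 2|b|-s_-^{1+2\theta}\}\quad\text{for }|s|\le1,$$
*with $f=\infty$ elsewhere and $s_-=\max\{-s,0\}$. Assumptions A and B hold, and $f$ is $(a_\theta)$-regular. If $\liminf_n\sqrt n\,\alpha_n^\theta>0$, then $\bar x_n$ is not efficient. If $\sqrt n\,\alpha_n^\theta\to\infty$, then $\sqrt n\|\bar x_n-x^\star\|\to\infty$ in probability.*

Thus the threshold $1/(2\theta)$ is sharp for $\theta\in(1/2,1)$, and $\theta=1$ recovers the range in [3]. For $\theta=1/2$, every admissible schedule loses the $\sqrt n$ rate, although $\sigma(v)=(v_1/7,0)$ near zero.

### 4.1 Loss of efficiency in nonlinear programming

**Example 4.3 (Two balls and a half-space).** Let $\mathcal X\subset\mathbf R^3$ be the intersection of the balls of radius two centered at $(\pm1,0,0)$. We minimize $\frac12\mathbb E\|x-z\|^2$ over $\mathcal X$, where $z\sim\mathsf N(\bar z,I)$ and $\bar z=(0,0,3)$. The solution is $x^\star=(0,0,\sqrt3)$. The active gradients are linearly independent and strict complementarity holds. By [3, Example 2.1], the circle $\mathcal M$ where the spheres meet is an active manifold, along which $\mathcal X$ is strongly $(a)$-regular. So $\bar x_n$ is efficient for every $\gamma\in(1/2,1)$.

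Now put $v=(1,0,1)$ and $\mathcal X'=\{x\in\mathcal X:\langle v,x\rangle\le\sqrt3\}$. The projection $P_{\mathcal X}$ maps a neighborhood of $\bar z$ into $\mathcal M\subset\mathcal X'$, so $P_{\mathcal X'}=P_{\mathcal X}$ there. Hence the two problems have the same local solution map, and almost surely their SAA estimators eventually coincide. The circle is also active for $\mathcal X'$: if $(x,w)\in\operatorname{gph}N_{\mathcal X'}$ is near $(x^\star,\bar z-x^\star)$, then $x=P_{\mathcal X'}(x+w)\in\mathcal M$.

Consider the point $x=(t^2,t,\sqrt3-t^2)$. Its squared distance to the farther center is $4+(3-2\sqrt3)t^2+2t^4$. For small $t$ it therefore lies in $\mathcal X'$, with $v\in N_{\mathcal X'}(x)$. Moreover,
$$\Delta(x,v)=\frac{t^2}{2\sqrt3}+O(t^4),\qquad\operatorname{dist}(x,\mathcal M)+\|x-x^\star\|^2=O(t^2).$$
By Theorem 4.1, the averaged projected stochastic gradient method on $\mathcal X'$ is not efficient for any admissible schedule. No fixed minibatch size repairs this, since minibatching only rescales the Gaussian noise.

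## 5 The two ingredients of the proof of necessity

In this section, Assumptions A and B hold and the spaces $\mathcal T,\mathcal N$ are nonzero. The proofs appear in Appendix C.

The first ingredient concerns the slow motion. Consider indices $j\to\infty$ and scales $r=r_j$. Write $\alpha=\alpha_j$, and suppose that $\alpha/r^2\to a\in(0,\infty)$. For $t\in[0,1]$, let $k(t)=j+\lfloor t/\alpha\rfloor$. We call $\{k(0),\dots,k(1)\}$ the *window* at $j$. Define
$$U^j_t=\frac{s_{k(t)}}r,\qquad V^j_t=\frac\alpha r\sum_{j\le k<k(t)}e_{k+1},\qquad W^j_t=-\frac\alpha r\sum_{j\le k<k(t)}P_{\mathcal T}\xi_k .$$

**Lemma 5.1 (Tangent limit).** *Along a subsequence, $(U^j,V^j,W^j)$ converges in law to a continuous process $(U,V,W)$. In the filtration of this triple, $W$ is a nondegenerate Brownian motion on $\mathcal T$, and*
$$U_t=U_0-\int_0^tBU_\tau\,d\tau-V_t+W_t,\qquad\|V_t-V_{t'}\|\le C\int_{t'}^t\|U_\tau\|\,d\tau\quad(t'<t).\tag{5.1}$$
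*For $t>0$, the law of $U_t$ is equivalent to Lebesgue measure on $\mathcal T$, and*
$$\mathbb P\Big(\sup_{t\le\tau\le1}\|U_\tau-u\|<\kappa\Big)>0\qquad\text{for all }u\in\mathcal T,\ \kappa>0.\tag{5.2}$$

**Proposition 5.2 (Ingredient I: the force vanishes).** *Suppose that $\bar x_n$ is efficient. Given $a_0>0$ and scales $r\to0$, one can pass to a subsequence and choose windows so that the conclusion of Lemma 5.1 holds with $a\in[a_0,2a_0]$ and $V\equiv0$.*

The second ingredient concerns the fast motion. We compare it with a reflected walk on $\mathcal N$ that depends on $f$ only through $D$:
$$\lambda_{k+1}=P_D(\hat w_k-P_{\mathcal N}\xi_k),\qquad\hat w_{k+1}=\hat w_k-P_{\mathcal N}\xi_k-\lambda_{k+1}.\tag{5.3}$$

**Lemma 5.3 (Reference walk).** *The chain (5.3) has a stationary version with $\mathbb E[\|\hat w_k\|^2+\|\lambda_k\|^2]<\infty$. The law $\pi$ of $\lambda_k$ has support $D$. Moreover, $\frac1n\sum_{k=1}^nh(\lambda_k)\to\int h\,d\pi$ in $L^1$, uniformly over measurable $h$ with $|h(\lambda)|\le1+\|\lambda\|^2$.*

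Set $\Psi_r(u,\lambda)=r^{-2}\Psi(ru,\lambda)$. For $u$ in the unit ball of $\mathcal T$, define the averaged defects
$$\Phi_r^\varepsilon(u)=\int\Psi_r(u,(1-\varepsilon)\lambda)\,d\pi(\lambda),\qquad\Phi(u)=\sup_{0<\varepsilon<1}\ \limsup_{r\to0}\ \Phi^\varepsilon_r(u).$$
Lemma 2.4 gives $0\le\Phi(u)\le C\|u\|^2$.

**Proposition 5.4 (Ingredient II: the defect vanishes).** *If $\bar x_n$ is efficient, then $\Phi\equiv0$.*

The idea is that, by (2.3), the vector $-e$ is a supergradient of the defect. A force with mean zero should therefore make the mean defect constant in $u$. The obstacle is that the law of $\nu_k$ itself depends on $u$. We remove this dependence by sending $a_0\to\infty$ in Proposition 5.2, that is, by examining the geometry at scale $r$ with steps much larger than $r^2$. In that regime $\nu_k$ is close to $\lambda_k$.

## A Proofs from Section 2

For $x$ near zero, let $p=P_{\mathcal M}(x)$ and $p'=s+\varphi(s)$. Since $x-p$ is normal to $\mathcal M$ at $p$, we have $\|P_{\mathcal T}(x-p)\|\le C\|p\|\|x-p\|$. Hence
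$$\|p-p'\|\le C\|x\|\operatorname{dist}(x,\mathcal M).\tag{A.1}$$
In particular, near zero, $\|q\|$ is comparable to $\operatorname{dist}(x,\mathcal M)$, and $\omega(x)$ is comparable to $\operatorname{dist}(x,\mathcal M)+\|x\|^2$.

### A.1 Proof of Lemma 2.4

By [3, Proposition 2.2], $f(x)-f(p)$ is at least a positive multiple of $\operatorname{dist}(x,\mathcal M)$ near zero. With (A.1), this gives $g(s,q)\ge c\|q\|$ for small $s$ and $q$. The bound extends to all $q$, because $g(s,\cdot)$ is convex and vanishes at zero.

Since $m\ge0$ near zero, we get $f(x)\ge c\|b\|-C\|s\|^2$ there. Convexity gives $f(x)\ge f(tx)/t$ for $t\in(0,1)$. Letting $t\to0$, we obtain
$$f(x)\ge c\|b\|\qquad\text{for all }x.\tag{A.2}$$
So $D$ contains the stated ball. Any $v\in D$ satisfies $m(s)\ge\langle v,s+\varphi(s)\rangle$ for small $s$, which forces $P_{\mathcal T}v=0$. This proves part 1.

Let $\ell(s,\lambda)$ be the infimum in (2.1). It is convex in $s$. For $\lambda\in D$,
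$$0\le\ell(s,\lambda)\le m(s)-\langle\lambda,\varphi(s)\rangle\le C(1+\|\lambda\|)\|s\|^2 .$$
These bounds on the ball of radius $2r$ make $\ell(\cdot,\lambda)$ Lipschitz on the ball of radius $r$, with constant $C(1+\|\lambda\|)r$. Part 2 follows from (2.1).

For $v\in\partial f(x)$, the subgradient inequality gives $\ell(s,\nu)=f(x)-\langle\nu,b\rangle$ and $\ell(s',\nu)\ge\ell(s,\nu)+\langle P_{\mathcal T}v,s'-s\rangle$. The first relation and (2.1) yield (2.2). The second, with a Taylor expansion of $m-\langle\nu,\varphi\rangle$, yields (2.3). ∎

### A.2 Proof of Lemma 2.5

We always have $\|e\|\le C(1+\|v\|)$. This proves (2.4) and (2.5) when $\|s\|>\delta$. When $\|s\|\le\delta$, apply (2.3) with $s'=s+e/(2C(1+\|v\|))$, taking $C$ so large that $\|s'\|\le2\delta$. Since $\Psi(s',\nu)\ge0$, we find
$$\|e(x,v)\|^2\le4C(1+\|v\|)\Psi(s,\nu).\tag{A.3}$$
Now (2.2) with $\lambda=0$ gives (2.4). With $\lambda=P_D(v)$ and Lemma 2.4(2), it gives (2.5).

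The map $J(s)^\top$ is the differential of the parametrization of $\mathcal M$. Hence $\|e\|$ is comparable to $\|P_{T_{\mathcal M}(p')}v-\nabla_{\mathcal M}f(p')\|$. Also, (2.2) says that $\Psi(s,\nu)=f(p')-f(x)-\langle v,p'-x\rangle$. By (A.1), replacing $p'$ by $p$ changes either expression by at most $C(1+\|v\|)\|x\|\operatorname{dist}(x,\mathcal M)$. Both equivalences follow, and (A.3) gives the last assertion. ∎

## B Basic estimates on the iterates

Only Assumption A is used here. Let $\mathcal F_k$ be generated by $z_1,\dots,z_{k-1}$, with conditional expectation $\mathbb E_k$. Set
$$\Gamma_k=1+\|\xi_k\|+L(z_k)\|x_k\|,\qquad S_n=\sum_{k\le n}\alpha_k,\qquad R_n=\sum_{k\le n}(Bs_k+P_{\mathcal T}\xi_k).$$
By (3.1), $\bar x_n$ is efficient exactly when both $R_n$ and $\sum_{k\le n}b_k$ are $o_P(\sqrt n)$. Admissibility gives
$$\frac k{k+1}\le\frac{\alpha_{k+1}}{\alpha_k}\le1,\qquad0\le\frac1{\alpha_{k+1}}-\frac1{\alpha_k}\le\frac1{k\alpha_k}\to0 .\tag{B.1}$$

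**Lemma B.1 (Moments).** *For all $k$ and all $j\le n$,*
$$\|v_{k+1}\|+\frac{\|x_{k+1}-x_k\|}{\alpha_k}\le C\Gamma_k,\qquad\mathbb E\|x_k\|^4\le C\alpha_k^2,\qquad\sum_{k=j}^{n+1}\mathbb E\,\omega(x_k)\le C\Big(1+\sum_{k=j}^n\alpha_k\Big).$$
*In particular, $\mathbb E\Gamma_k^4\le C$. The constants are uniform over the class $\mathcal A$ of admissible schedules with $\alpha_1=2/\mu$ and $\alpha_k\le\alpha_1k^{-3/4}$.*

*Proof.* Lipschitz continuity gives $\langle v_{k+1},x_k-x_{k+1}\rangle\le f(x_k)-f(x_{k+1})\le C\|x_k-x_{k+1}\|$. Substituting the definition of $v_{k+1}$ proves the first bound.

Next, square the identity $x_{k+1}+\alpha_kv_{k+1}=x_k-\alpha_kA(x_k,z_k)$. Using $\langle v_{k+1},x_{k+1}\rangle\ge f(x_{k+1})$ and (A.2), we get
$$\|x_{k+1}\|^2+2c\alpha_k\|b_{k+1}\|\le\|x_k-\alpha_kA(x_k,z_k)\|^2.\tag{B.2}$$
Squaring again and using strong monotonicity, we obtain for large $k$
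$$\mathbb E_k\|x_{k+1}\|^4\le(1-3\mu\alpha_k)\|x_k\|^4+C\alpha_k^2\|x_k\|^2+C\alpha_k^4\le(1-2\mu\alpha_k)\|x_k\|^4+C\alpha_k^3 .$$
Once $k\alpha_k\ge2/\mu$, we also have $\alpha_{k+1}^2\ge(1-\mu\alpha_k)\alpha_k^2$. Induction gives the second bound. Over $\mathcal A$, the induction starts at a common index, and $\alpha_k\ge\alpha_1/k$ makes the initial constant uniform.

Finally, (B.2) implies $2c\,\mathbb E\|b_{k+1}\|\le(\mathbb E\|x_k\|^2-\mathbb E\|x_{k+1}\|^2)/\alpha_k+C\alpha_k$. Summation by parts, with (B.1) and $\mathbb E\|x_k\|^2\le C\alpha_k$, gives the third bound. ∎

**Lemma B.2 (Shadow iteration).** *The points $y_k=J(s_k)x_k$ satisfy $\|y_k-s_k\|\le C\min\{1,\|s_k\|\}\|b_k\|$ and*
$$y_{k+1}=y_k-\alpha_k(Bs_k+P_{\mathcal T}\xi_k+e_{k+1}+\eta_k+\rho_k).\tag{B.3}$$
*Here $\eta_k$ are martingale differences with $\mathbb E\|\eta_k\|^2\le C\alpha_k$, and $\mathbb E\|\rho_k\|\le C(\alpha_k+\mathbb E\,\omega(x_k))$. Consequently,*
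$$\mathbb E\Big\|R_n+\sum_{k\le n}e_{k+1}\Big\|+\sum_{k\le n}\mathbb E\|b_k\|\le C(\alpha_n^{-1/2}+S_n)=o(\sqrt n)+CS_n.\tag{B.4}$$

*Proof.* The first claim follows from $y_k-s_k=\nabla\varphi(s_k)^\top b_k$. The definitions give
$$y_{k+1}-y_k=-\alpha_k\big[J(s_{k+1})A(x_k,z_k)+\nabla m(s_{k+1})+e_{k+1}\big]+(\nabla\varphi(s_{k+1})-\nabla\varphi(s_k))^\top b_k .$$
The last term has norm at most $C\alpha_k\Gamma_k\|b_k\|$, and $\mathbb E[\Gamma_k\|b_k\|]\le C\,\mathbb E\,\omega(x_k)$. Replacing $s_{k+1}$ by $s_k$ in $J$ and $\nabla m$ changes the bracket by at most $C\alpha_k\Gamma_k^2$. Set
$$\eta_k=J(s_k)(A(x_k,z_k)-A(x_k))-P_{\mathcal T}\xi_k .$$
Then $\mathbb E_k\eta_k=0$ and $\mathbb E_k\|\eta_k\|^2\le C\|x_k\|^2$. Since $J(s)A(x)+\nabla m(s)=Bs+O(\omega(x))$ for all $x$, we obtain (B.3).

Divide (B.3) by $\alpha_k$ and sum. Since $\mathbb E\|y_k\|\le C\sqrt{\alpha_k}$, summation by parts bounds $\mathbb E\|\sum_{k\le n}(y_k-y_{k+1})/\alpha_k\|$ by $C\alpha_n^{-1/2}$. The sums of $\eta_k$, $\rho_k$, and $\|b_k\|$ are $O(S_n)$ in $L^1$ by Lemma B.1. ∎

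**Lemma B.3 (Doob decomposition).** *Fix $n$. For $k\le n+1$, let $\chi_k(x)$ be the expectation of $\sum_{i=k}^nBs_i$ when (1.3) starts from $x_k=x$. Then $\chi_k$ is $(C/\alpha_k)$-Lipschitz, with $C$ independent of $n$, and*
$$Z_k:=\mathbb E_kR_n=\sum_{i<k}(Bs_i+P_{\mathcal T}\xi_i)+\chi_k(x_k).$$
*We have $\mathbb E\|R_n-\mathbb ER_n\|^4\le Cn^2$. If $\bar x_n$ is efficient, then*
$$\mathbb ER_n=o(\sqrt n),\qquad\sum_{k\le n}\mathbb E\|Z_{k+1}-Z_k\|^2=o(n).\tag{B.5}$$

*Proof.* Two runs driven by the same samples satisfy
$$\mathbb E_k\|x_{k+1}-x'_{k+1}\|^2\le(1-2\mu\alpha_k+C\alpha_k^2)\|x_k-x_k'\|^2 .$$
For large $k$, it follows that $\operatorname{lip}\chi_k\le\|B\|+(1-\mu\alpha_k/2)\operatorname{lip}\chi_{k+1}$. Backward induction from $\chi_{n+1}=0$, using (B.1), gives $\operatorname{lip}\chi_k\le4\|B\|/(\mu\alpha_k)$ for all large $k$. The finitely many remaining indices only change the constant. The formula for $Z_k$ is the Markov property.

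The increment $Z_{k+1}-Z_k$ is obtained by conditionally centering $P_{\mathcal T}\xi_k+\chi_{k+1}(x_{k+1})-\chi_{k+1}(x_k)$, which has norm at most $C\Gamma_k$. Burkholder's inequality gives the fourth moment bound. If $R_n=o_P(\sqrt n)$, this bound forces $\mathbb ER_n/\sqrt n$ to stay bounded. Then $R_n/\sqrt n$ is bounded in $L^4$, and so it tends to zero in $L^2$. This proves (B.5). ∎

## C Proofs from Section 5

By admissibility, $\alpha_k/\alpha\to1$ uniformly on the window. Lemma B.1 gives, with the sum and maximum taken over the window,
$$\sum_k\mathbb E\,\omega(x_k)\le C,\qquad\mathbb P\Big(\max_k\|x_k\|>\alpha^{1/5}\Big)\le C\alpha^{1/5}.\tag{C.1}$$
The graph of $\partial f$ is closed, $x_k\to0$ in probability, and $v_k$ is bounded in $L^4$. Therefore
$$\mathbb E\operatorname{dist}^2(v_k,D)\to0\qquad\text{as }k\to\infty.\tag{C.2}$$

### C.1 Proof of Lemma 5.1

Use (2.5) together with $\|s_{k+1}\|\le\|y_k\|+C\|b_k\|+C\alpha_k\Gamma_k$. By (C.1), (C.2), and the Cauchy–Schwarz inequality,
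$$\|e_{k+1}\|\le C(1+\|\xi_k\|)\|y_k\|+\rho_k',\qquad\rho'_k\ge0,\qquad\sum_{j\le k<k(1)}\mathbb E\rho'_k=o(\alpha^{-1/2}).$$
Let $e'_{k+1}$ be the projection of $e_{k+1}$ onto the centered ball of radius $C(1+\|\xi_k\|)\|y_k\|$, and put $\beta_k=\mathbb E_ke'_{k+1}$. Then $\|e_{k+1}-e_{k+1}'\|\le\rho'_k$ and $\|\beta_k\|\le C\|y_k\|$. The vectors $e'_{k+1}-\beta_k$ are martingale differences with second moments $O(\alpha)$.

Recall that $\alpha/r$ has order $\sqrt\alpha$. Sum (B.3), bounding martingale errors by Doob's inequality and the other errors in $L^1$. Uniformly in $t$, we obtain
$$V^j_t=\alpha\sum_{j\le k<k(t)}\frac{\beta_k}r+o_P(1),\qquad\frac{y_{k(t)}}r=\frac{y_j}r-\alpha\sum_{j\le k<k(t)}\frac{By_k+\beta_k}r+W^j_t+o_P(1).$$
The initial value $y_j/r$ is tight. By Donsker's theorem, $W^j$ converges to a Brownian motion with covariance $a\operatorname{Cov}(P_{\mathcal T}\xi_1)$. Gronwall's inequality shows that $\max_k\|y_k\|/r$ is tight. Hence both displayed processes are tight, with continuous limits. By Lemma B.2 and (C.1), $\max_k\|y_k-s_k\|/r\to0$ in probability. Every limit therefore satisfies (5.1).

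The increments of $W^j$ after time $t$ are independent of $\mathcal F_{k(t)}$. So $W$ is a Brownian motion in the filtration of the limiting triple.

By (5.1) and Gronwall's inequality, $U-W$ has an adapted derivative bounded by $C(\|U_0\|+\max_{\tau\le t}\|W_\tau\|)$. Conditionally on $U_0$, Novikov's condition holds on each interval of a sufficiently fine partition of $[0,1]$. Girsanov's theorem therefore applies [9, Theorem 3.5.1 and Corollary 3.5.14]. Under an equivalent probability measure, $U-U_0$ is a nondegenerate Brownian motion independent of $U_0$. The last two assertions follow. ∎

### C.2 Proof of Proposition 5.2

*Choice of the window.* Let $n$ be the first index with $\alpha_n\le2a_0r^2$. By (B.1), $\alpha_n/r^2\to2a_0$, and $\alpha_j\in[\alpha_n/2,\alpha_n]$ for $j\in[n,2n]$. Apply Lemma B.3 with horizon $2n$. The interval $[n,2n]$ contains on the order of $n\alpha_n$ disjoint blocks of $\lceil2/\alpha_n\rceil+1$ consecutive indices. By (B.5), one of them has $\sum_k\mathbb E\|Z_{k+1}-Z_k\|^2=o(1/\alpha_n)$. Let $j$ be its first index. The window at $j$ lies in this block, so
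$$\frac\alpha r\big(Z_{k(t)}-Z_{k(t')}\big)\to0\quad\text{in }L^2\qquad\text{for all }t',t\in[0,1].\tag{C.3}$$
Pass to a subsequence along which $\alpha/r^2$ converges and the conclusion of Lemma 5.1 holds.

*The limiting identity.* The functions $h^j_t(u)=\frac\alpha r(\chi_{k(t)}(ru)-\chi_{k(t)}(0))$ on $\mathcal T$ are uniformly Lipschitz and vanish at zero. By (C.1), $\int_0^1\mathbb E\|b_{k(t)}\|\,dt/r\to0$. Passing to a further subsequence, we find a countable dense set $\Theta\subset(0,1)$ with two properties: for each $t\in\Theta$, $b_{k(t)}/r\to0$ in $L^1$, and $h_t^j$ converges locally uniformly to a Lipschitz map $h_t$.

For $t'<t$ in $\Theta$, the left side of (C.3) equals a deterministic vector plus
$$\int_{t'}^tBU^j_\tau\,d\tau-(W^j_t-W^j_{t'})+h^j_t(U^j_t)-h^j_{t'}(U^j_{t'})+o_P(1).$$
The limit law of this expression must be a point mass. Put $H_t(u)=h_t(u)-u$. Using (5.1), we conclude that
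$$H_t(U_t)-H_{t'}(U_{t'})-(V_t-V_{t'})\quad\text{is deterministic.}\tag{C.4}$$

*The maps $H_t$ vanish.* Fix $t\in\Theta$, and let $\varepsilon\to0$ with $t'=t-\varepsilon\in\Theta$. By (5.1) and (C.4), $H_t(U_{t'}+W_t-W_{t'})$ differs by $O_P(\varepsilon)$ from a deterministic function of $U_{t'}$. Let $\zeta$ be a copy of $W_1$, independent of $(U,V,W)$. Each of the pairs $(U_{t'},\pm\sqrt\varepsilon\zeta)$ has the same law as $(U_{t'},W_t-W_{t'})$. Hence
$$H_t(U_{t'}+\sqrt\varepsilon\zeta)-H_t(U_{t'}-\sqrt\varepsilon\zeta)=O_P(\varepsilon).$$
By Rademacher's theorem and Lemma 5.1, $H_t$ is almost surely differentiable at $U_t$. Both arguments above lie within $O_P(\sqrt\varepsilon)$ of $U_t$. The left side is therefore $2\sqrt\varepsilon\,\nabla H_t(U_t)\zeta+o_P(\sqrt\varepsilon)$. It follows that $\nabla H_t(U_t)=0$ almost surely. Since the law of $U_t$ is equivalent to Lebesgue measure, $H_t\equiv H_t(0)=0$.

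Now (C.4) says that $V_t-V_{t'}$ is deterministic. By (5.1), and (5.2) with $u=0$, its norm is at most $C\kappa$ with positive probability, for every $\kappa>0$. So $V_t=V_{t'}$, and continuity gives $V\equiv V_0=0$. ∎

### C.3 Proof of Lemma 5.3

By Lemma 2.4(1), $\|\hat w_{k+1}\|\le(\|\hat w_k-P_{\mathcal N}\xi_k\|-c)_+$. By Assumption B, the chain moves from any bounded set to zero in one step with probability bounded below. It is therefore irreducible and aperiodic, and bounded sets are small. The inequality $(t-c)_+^3\le t^3-3ct^2+3c^2t$ for $t\ge0$ and a Taylor expansion of $\|\cdot\|^3$ give
$$\mathbb E\big[\|\hat w_{k+1}\|^3\mid\hat w_k=w\big]\le\|w\|^3-c\|w\|^2+C .$$
By the drift criterion [14, Theorem 14.0.1], the chain has an invariant law with finite second moment and converges to it in total variation from every initial state.

Since $0\in D$, we have $\|\lambda_{k+1}\|\le\|\hat w_k-P_{\mathcal N}\xi_k\|$. Since $\hat w_k-P_{\mathcal N}\xi_k$ has support $\mathcal N$, the law $\pi$ has support $D$. Convergence in total variation shows that $\operatorname{Cov}(h(\lambda_1),h(\lambda_k))\to0$ uniformly over $|h|\le1$. This proves the uniform law of large numbers for such $h$. Truncation extends it to $|h|\le1+\|\lambda\|^2$. ∎

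### C.4 Proof of Proposition 5.4

It suffices to prove that
$$\Phi(u')\le\Phi(u)+C\|u'-u\|^2\tag{C.5}$$
for $u,u'$ in the unit ball. Indeed, splitting the segment from $0$ to $u$ into $n$ equal parts then gives $\Phi(u)\le\Phi(0)+C/n=C/n$.

Fix $u,u'$, and fix $\varepsilon,\varepsilon',\kappa\in(0,1)$ and $a_0>0$. Below, $C$ depends on none of these. Choose scales $r\to0$ along which $\Phi^\varepsilon_r(u')$ tends to its upper limit, and take the windows supplied by Proposition 5.2. Write $a_j=\alpha/r^2$, $u_k=s_k/r$, and $w_k=q_k/\alpha$.

By (C.1), there is a deterministic index $k_0\in[k(1/4),k(1/2)]$ with $\mathbb E\|w_{k_0}\|\le C$. Let $\operatorname{avg}$ denote the average over $k_0\le k<k(1)$. Then $\mathbb E\operatorname{avg}(\|w_k\|+\|w_{k+1}\|)\le C$. Run (5.3) from time $k_0$ with the same samples as the algorithm. Draw its initial state independently from the invariant law, and include that state in $\mathcal F_k$.

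*Step 1: coupling.* We claim that
$$\operatorname{avg}\Big[\langle w_{k+1},\nu_{k+1}-\lambda_{k+1}\rangle+\tfrac12\|\nu_{k+1}-\lambda_{k+1}\|^2\Big]\le o_P(1).\tag{C.6}$$
The normal component of (1.3) reads $w_{k+1}=w_k-P_{\mathcal N}\xi_k-\nu_{k+1}+\rho''_k$, where
$$\|\rho''_k\|\le C(1-\alpha_k/\alpha)\Gamma_k+L(z_k)\|x_k\|+C(\|x_k\|+\alpha\Gamma_k)\Gamma_k .$$
The last term accounts for the increment of $\varphi$. On the event $\|x_k\|\le\alpha^{1/5}$, the quantity $\mathbb E_k\|\rho_k''\|^2$ is bounded by a deterministic $o(1)$, uniformly over the window.

Put $d_k=w_k-\hat w_k$. Then $d_{k+1}+\nu_{k+1}-\lambda_{k+1}=d_k+\rho_k''$, and so
$$\langle d_{k+1},\nu_{k+1}-\lambda_{k+1}\rangle+\tfrac12\|\nu_{k+1}-\lambda_{k+1}\|^2=\tfrac12\|d_k+\rho''_k\|^2-\tfrac12\|d_{k+1}\|^2 .$$
After telescoping, the average of the right side is at most $C\alpha\|d_{k_0}\|^2+\operatorname{avg}(\|d_k\|\|\rho''_k\|+\|\rho''_k\|^2)$. This is $o_P(1)$, by (C.1) and conditioning on $\mathcal F_k$.

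Moreover, $\hat w_{k+1}$ is normal to $D$ at $\lambda_{k+1}$, so
$$\langle\hat w_{k+1},\nu_{k+1}-\lambda_{k+1}\rangle\le\|\hat w_{k+1}\|\operatorname{dist}(v_{k+1},D).$$
The average of this bound tends to zero in $L^1$ by (C.2). Adding the two estimates proves (C.6).

*Step 2: comparison of defects.* Let $G$ be the event that $\|u_k-u\|<\kappa$ for all $k\in[k(1/4),k(1)]$. By (5.2) and the portmanteau theorem, $\liminf\mathbb P(G)>0$. We work on $G$ with $r$ small. Drop the index $k+1$ from $v,\nu,\lambda,w,e$, and set $\tilde u=u_{k+1}+u'-u$. We have three inequalities:
$$\Psi_r(\tilde u,(1-\varepsilon)\lambda)\le\Psi_r(\tilde u,\nu)+\frac C\varepsilon(1+\|\lambda\|)\|\nu-\lambda\|,\tag{C.7}$$
$$\Psi_r(\tilde u,\nu)\le\Psi_r(u_{k+1},\nu)-\langle e/r,u'-u\rangle+C(1+\|v\|)\|u'-u\|^2,\tag{C.8}$$
$$\Psi_r(u_{k+1},\nu)\le\Psi_r(u_{k+1},(1-\varepsilon')\lambda)+a_j\langle w,\nu-\lambda\rangle+C\varepsilon'(1+\|\lambda\|+a_j\|w\|).\tag{C.9}$$

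To prove (C.7), suppose first that $\|\nu-\lambda\|\le c\varepsilon$. Then $(1-\varepsilon)\lambda=(1-\varepsilon)\nu+\varepsilon\lambda'$ with $\|\lambda'\|\le c$, so convexity and Lemma 2.4(1) apply. Otherwise, Lemma 2.4(2) bounds the left side of (C.7) by its last term.

Inequality (C.8) is (2.3) rescaled. Inequality (C.9) is (2.2) applied with $(1-\varepsilon')\lambda$, combined with
$$\langle q,\lambda\rangle\le g(s,q)+\Psi(s,\lambda)\le C\|q\|+C(1+\|\lambda\|)r^2,$$
where $(s,q)=(s_{k+1},q_{k+1})$ and we used Lipschitz continuity of $f$ on its domain.

*Step 3: averaging.* Add (C.7)–(C.9). By Lemma 2.4(2), replacing $\tilde u$ by $u'$ and $u_{k+1}$ by $u$ in the two remaining defect terms costs $C\kappa(1+\|\lambda\|)$. By Young's inequality, the last term of (C.7) is at most
$$\frac{a_j}2\|\nu-\lambda\|^2+\frac{C(1+\|\lambda\|^2)}{a_j\varepsilon^2}.$$
Now average over $k$. The terms containing $\nu-\lambda$ are controlled by (C.6). We have $\operatorname{avg}e_{k+1}/r=o_P(1)$ because $V\equiv0$. The law of large numbers gives $\operatorname{avg}\|v_{k+1}\|\le C\operatorname{avg}\Gamma_k\le C+o_P(1)$. Lemma 5.3 handles all functions of $\lambda$. Thus, on $G$,
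$$\Phi^\varepsilon_r(u')\le\Phi_r^{\varepsilon'}(u)+C\|u'-u\|^2+C\kappa+\frac C{a_0\varepsilon^2}+C\varepsilon'\big(1+a_0\operatorname{avg}\|w_{k+1}\|\big)+o_P(1).$$
By Markov's inequality, there is a number $K$, independent of $\varepsilon'$, such that $G\cap\{\operatorname{avg}\|w_{k+1}\|\le K\}$ has probability bounded away from zero for small $r$. Since $\Phi_r^\varepsilon(u')$ and $\Phi_r^{\varepsilon'}(u)$ are deterministic, we deduce
$$\limsup_{r\to0}\Phi^\varepsilon_r(u')\le\Phi(u)+C\|u'-u\|^2+C\kappa+\frac C{a_0\varepsilon^2}+C\varepsilon'(1+a_0K).$$
Let $\varepsilon'\to0$, then $\kappa\to0$, and then $a_0\to\infty$. Taking the supremum over $\varepsilon$ gives (C.5). ∎

## D Proofs from Section 4

By (B.4), $\bar x_n$ is efficient as soon as
$$S_n+\sum_{k\le n}\mathbb E\|e_{k+1}\|=o(\sqrt n).\tag{D.1}$$

### D.1 Proof of Theorem 4.1

*Implication $2\Rightarrow1$.* If $\mathcal N=\{0\}$, there is nothing to prove. Otherwise, we first show that
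$$\Psi(s,\lambda_0)=o(\|s\|^2)\qquad\text{for every }\lambda_0\in\operatorname{ri}D.\tag{D.2}$$
This is trivial when $\mathcal T=\{0\}$. In the remaining case, choose $\varepsilon\in(0,1)$ with $\lambda_0/(1-\varepsilon)\in D$. For $\|u\|\le1$ and small $r$, the functions $\Psi_r(u,\cdot)$ are convex and uniformly bounded near $\lambda_0$. They are therefore uniformly Lipschitz there. Let $O_\kappa$ be the ball of small radius $\kappa$ around $\lambda_0/(1-\varepsilon)$. Lemma 5.3 gives $\pi(O_\kappa)>0$, and
$$\Psi_r(u,\lambda_0)\le\frac{\Phi_r^\varepsilon(u)}{\pi(O_\kappa)}+C_{\lambda_0}\kappa .$$
By Proposition 5.4, $\Psi_r(u,\lambda_0)\to0$ as $r\to0$. Lemma 2.4(2) makes the convergence uniform over $\|u\|\le1$, which proves (D.2).

Now let $x\to0$ along a sequence, with $v\in\partial f(x)$ bounded. We may assume that $v\to\lambda\in D$. By (2.2) and (D.2),
$$\limsup\frac{\Psi(s,\nu)}{\omega(x)}\le C\|\lambda-\lambda_0\|\qquad\text{for every }\lambda_0\in\operatorname{ri}D.$$
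Let $\lambda_0\to\lambda$ and apply Lemma 2.5.

*Implication $1\Rightarrow2$.* Set $Q(x,v)=\|e(x,v)\|^2/\omega(x)$, with $Q(0,v)=0$. By Lemma 2.5, $Q\le C(1+\|v\|)^2$, and $Q\to0$ as $x\to0$ with $v$ bounded. The uniform moment bounds in Lemma B.1 then give numbers $\varepsilon_i\to0$ such that $\mathbb EQ(x_{k+1},v_{k+1})\le\varepsilon_i$ for all $k\ge2^i$ and all schedules in $\mathcal A$.

Consider a dyadic block $2^i\le k<2^{i+1}$ with $2^i\le n$. On this block, $\sum_k\mathbb E\,\omega(x_{k+1})\le C(1+2^i\alpha_{2^i})\le Cn\alpha_n$. Applying the Cauchy–Schwarz inequality on each block yields
$$\frac1{\sqrt n}\sum_{k\le n}\mathbb E\|e_{k+1}\|\le C\tau_n\sqrt{n\alpha_n},\qquad\tau_n:=\sum_{i:\,2^i\le n}\Big(\frac{2^i\varepsilon_i}n\Big)^{1/2}.$$
The sequence $\tau_n$ tends to zero and does not depend on the schedule. Choose a schedule in $\mathcal A$ for which $n\alpha_n$ grows so slowly that $\tau_n\sqrt{n\alpha_n}\to0$. Since $S_n=O(n^{1/4})$, condition (D.1) holds.

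*Implication $1\Rightarrow3$.* By Lemma 2.4(1), $\varphi(s)$ is the unique minimizer of $f(s+\cdot)$ on $\mathcal N$ for $\|s\|\le2\delta$. So $Q$ is semi-algebraic on $\{(x,v)\in\operatorname{gph}\partial f:\|x\|\le\delta\}$. For $K\ge1$, let $r(K)$ be the supremum of those $r\le\delta$ for which $Q\le1/K$ whenever $\|x\|\le r$ and $\|v\|\le K$. This function is positive and semi-algebraic. Hence there is $p\ge1$ with $r(K)>K^{-p}$ for all large $K$.

For small $x\neq0$, take $K=\|x\|^{-1/p}$. If $\|v\|\le K$, then $Q\le\|x\|^{1/p}$. In all other cases we use $Q\le C(1+\|v\|)^2$. Together these give
$$Q(x,v)\le C(1+\|v\|)^3\|x\|^{1/p}\qquad\text{on }\operatorname{gph}\partial f .$$
Hölder's inequality yields $\mathbb EQ(x_{k+1},v_{k+1})\le C\alpha_k^{1/(2p)}$. For $\alpha_k=\alpha_1k^{-\gamma}$, we obtain
$$\sum_{k\le n}\mathbb E\|e_{k+1}\|\le C\Big(S_n\sum_{k\le n}\alpha_k^{1/(2p)}\Big)^{1/2}\le Cn^{1-\frac\gamma2(1+\frac1{2p})}.$$
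So (D.1) holds for $\gamma>\gamma_0:=2p/(2p+1)$. The implication $3\Rightarrow2$ is immediate. ∎

### D.2 Proof of Theorem 4.2

*Part 1.* We have $\omega(x_{k+1})\le2\omega(x_k)+C\alpha_k\Gamma_k^2$. Conditioning on $\mathcal F_k$ gives $\mathbb E[\Gamma_k\omega(x_{k+1})]\le C(\mathbb E\,\omega(x_k)+\alpha_k)$. By Lemma 2.5 and Hölder's inequality,
$$\sum_{k\le n}\mathbb E\|e_{k+1}\|\le C\sum_{k\le n}\big(\mathbb E[\Gamma_k\omega(x_{k+1})]\big)^\theta\le Cn^{1-\theta}S_n^\theta\le Cn^{1-\gamma\theta}.$$
Thus (D.1) holds when $\gamma\theta>1/2$.

*Part 2.* The function $3s^2-s_-^{1+2\theta}$ is convex on $[-1,1]$, so $f$ is convex. At points with $b\ne0$, the second coordinate of every subgradient has absolute value at least one. Hence $\{b=0\}$ is an active manifold at $x^\star=0$, with $\varphi=0$ and $m(s)=3s^2$ near zero. Assumptions A and B hold.

For $|s|\le\delta$, we have $0\le e(x,v)\le(1+2\theta)s_-^{2\theta}$, with equality on the right when $|b|>s_-^{1+2\theta}$. In particular, $(a_\theta)$ holds. We claim that
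$$\mathbb Ee_{k+1}\ge c'\alpha_k^\theta\qquad\text{for some }c'>0\text{ and all large }k.\tag{D.3}$$

Given any sequence $k\to\infty$, apply Lemma 5.1 with $j=k-\lfloor1/(2\alpha_k)\rfloor$ and $r=\sqrt{\alpha_k}$. Along a subsequence, $s_k/\sqrt{\alpha_k}$ converges in law to $U_{1/2}$, which has full support. Therefore
$$\liminf_k\mathbb P\big(-2<s_k/\sqrt{\alpha_k}<-1\big)>0.$$
Given $\mathcal F_k$, the second coordinate of $x_k-\alpha_kA(x_k,z_k)$ exceeds $12\alpha_k$ in absolute value with probability at least $\mathbb P(\mathsf N(0,1)>12)$. In that case $|b_{k+1}|>10\alpha_k$, because $|\nu_{k+1}|\le2$. Also, $s_{k+1}-s_k=O_P(\alpha_k)$. So, with probability bounded below,
$$-3\sqrt{\alpha_k}<s_{k+1}<-\tfrac12\sqrt{\alpha_k}\qquad\text{and}\qquad|b_{k+1}|>s_{k+1}^2\ge(s_{k+1})_-^{1+2\theta}.$$
On this event, $e_{k+1}\ge(\alpha_k/4)^\theta$. Negative values of $e_{k+1}$ occur only when $|s_{k+1}|>\delta$. Their contribution to the mean has absolute value at most $C\,\mathbb E[\Gamma_ks_{k+1}^2]\le C\alpha_k$. This proves (D.3).

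Since $\theta<1$, we have $S_n=o(\sum_{k\le n}\alpha_k^\theta)$. Combining (B.4) with (D.3) gives
$$\mathbb ER_n\le-\tfrac{c'}2\,n\alpha_n^\theta+o(\sqrt n).$$
If $\liminf\sqrt n\,\alpha_n^\theta>0$, this is incompatible with (B.5), so $\bar x_n$ is not efficient. If $\sqrt n\,\alpha_n^\theta\to\infty$, the fourth moment bound in Lemma B.3 shows that $R_n/\sqrt n\to-\infty$ in probability. Since $\sum_{k\le n}\xi_k=O_P(\sqrt n)$, we conclude that $\sqrt n\|\bar x_n\|\to\infty$ in probability. ∎
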